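# Gap Formation and Painlevé Level Statistics in an Annealed Andreev Quantum Dot

Claude

*Autonomous unpublished manuscript*

**Abstract.** The class-C ensemble of a chaotic Andreev quantum dot is brought into thermal equilibrium with its own quasiparticles. The confining potential may be Gaussian or any even polynomial with nonnegative coefficients. For $N\to\infty$ levels of spacing $\delta$, a transition is proved to occur at $T_c=\delta\ln N/\pi^2$. At fixed $T/T_c>1$ the Altland–Zirnbauer statistics survive, with spacing $\delta/(1-T_c/T)$. At fixed $T/T_c<1$ a gap of BCS form opens, although the pairing field vanishes on average. In a critical window the levels converge to a new determinantal process, independent of the potential. At zero Zeeman field its kernel is built from the Painlevé III transcendent of the two-dimensional Ising model, which also gives the mean parity of the electron number.

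---

Away from special points of the spectrum, large random matrices have only a few kinds of local statistics. Further kinds appear where a symmetry reflects the spectrum, or where a gap is about to open. The familiar limits at a nascent gap are the Pearcey kernel, produced by an external source [1], and the Painlevé II kernel, produced by a smooth double well [2].

Altland and Zirnbauer [3] found a reflection point in a chaotic dot coupled to a superconductor whose pairing field averages to zero. Their ensemble, now called class C, has a density of states that is depleted within about one spacing of the Fermi energy. Its Hamiltonian is frozen. Yet moving levels away from the Fermi energy lowers the electronic free energy. We ask what happens when the Hamiltonian can respond to this force. Does the depletion grow into a gap, and with what statistics?

Thermal averaging over a static field is an old device for small superconductors [4]. Related fermionic weights occur in Grassmann matrix models [5] and annealed Sachdev–Ye–Kitaev models [6]; the second reference in [6] takes a Coulomb-gas view close to our heuristic estimate below. At low temperature the weight produces a cusp in the potential. For a cusp of the opposite sign, the sine kernel is known to persist [7]. We know of no earlier derivation of the critical statistics found here.

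Let $\mathcal H$ be a $2N\times2N$ class-C Bogoliubov–de Gennes matrix with eigenvalues $\pm E_k$ and a priori density $\exp[-\frac N2\operatorname{Tr}V(\mathcal H)]$. Here $V\neq0$ is a fixed even polynomial with nonnegative coefficients and $V(0)=0$. The ensemble of [3] has quadratic $V$. At temperature $T$ and Zeeman energy $h$, the quasiparticle partition function is $\prod_k2[\cosh(E_k/T)+c]$, with $c=\cosh(h/T)$. If all matrix elements equilibrate, the levels $E_k>0$ have density proportional to

$$
\prod_{i<j}(E_i^2-E_j^2)^2\prod_{k=1}^N E_k^2\,e^{-NV(E_k)}\,[\cosh(E_k/T)+c].\tag{1}
$$

We allow any fixed $c\ge0$. The ensemble is invariant under $\mathcal H\to-\mathcal H$, so its mean pairing field is still zero.

The band edge $W$ and central spacing $\delta$ of the frozen ensemble are given by [8]

$$
V(E)=2\int_0^E\sigma(r)\operatorname{arcosh}\frac Er\,dr,\qquad \int_0^W\sigma\,dr=2,\qquad \frac1\delta=\frac N\pi\int_0^W\sigma\,\frac{dr}r .
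$$

The first equation defines an odd polynomial $\sigma$ with nonnegative coefficients. In the Gaussian case $W=4N\delta/\pi$.

A heuristic estimate locates the transition. For $|E|\gg T$, the thermal factor adds $-|E|/T$ to the potential. The level density responds by $-(\pi^2T)^{-1}\ln(W/|E|)$, which cancels $1/\delta$ at $|E|\sim We^{-\pi^2T/\delta}$. A gap should form once this energy exceeds $T$, the scale on which the cusp is rounded. We therefore set

$$
T_c=\frac{\delta\ln N}{\pi^2},\qquad E_g=\frac{4W}{e}\,e^{-\pi^2T/\delta},\qquad y=\frac E{\pi T},\qquad w(y)=\cosh\pi y+c .
$$

To state the results, let $\eta$ be the solution of the Painlevé III equation

$$
s\eta\eta''=s\eta'^2-\eta\eta'+s(\eta^4-1),\qquad \eta=1-\frac{2c}\pi K_0(2s)+O(e^{-4s})\quad(s\to\infty),\tag{2}
$$

where $K_\nu$ is the modified Bessel function. This is the McCoy–Tracy–Wu family, and $c=1$ is the member that governs the Ising spin correlations [9]. We shall see that $\eta$ is analytic for $s>0$. Define $A(s,y)$ and $B(s,y)$ by

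$$
\partial_sA=-\eta A+\frac ysB,\qquad \partial_sB=\eta B-\frac ysA,\qquad e^s(A,B)\to(1,0)\quad(s\to\infty).\tag{3}
$$

**Theorem.** *Let $N\to\infty$ in (1), with $V$ and $c\ge0$ fixed.*

*(a) If $E_g/\pi T\to\theta\in(0,\infty)$, which forces $T/T_c\to1$, the correlation kernel of the points $y_k$ converges locally uniformly to*

$$
\mathcal K_\theta(y,y')=\frac2\pi\sqrt{w(y)w(y')}\int_\theta^\infty B(s,y)B(s,y')\,\frac{ds}s .\tag{4}
$$

*(b) In the same limit with $c=1$, the mean parity of the electron number satisfies*

$$
\Big\langle\prod_k\tanh^2\frac{E_k}{2T}\Big\rangle\to\sqrt{\eta(\theta)}\,\exp\Big[\frac12\int_\theta^\infty(\eta^{-1}-\eta)\,ds\Big].\tag{5}
$$

*(c) If $T/T_c\to\lambda\in(1,\infty)$, the kernel of the points $x_k=(1-1/\lambda)E_k/\delta$ converges locally uniformly to the class-C kernel $\frac2\pi\int_0^\pi\sin kx\,\sin kx'\,dk$.*

*(d) If $T/T_c\to\lambda\in(0,1)$, then $\min_kE_k/E_g\to1$ in probability.*

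Thus the critical levels are again free fermions, as in [3], but the standing waves at a hard wall are replaced by $\sqrt w\,B(s,y)$ with $s>\theta$.

The proof follows the space of occupied states, in the spirit of [10]. Put $V_N(z)=NV(\pi Tz)$. Let $\mathcal P_N$ consist of the functions $p(z)e^{-V_N(z)/2}$, with $p$ an odd polynomial of degree less than $2N$, normed by

$$
\|F\|^2=\int_0^\infty|F|^2w\,dy .
$$

By the Vandermonde identity, (1) is determinantal with kernel $\sqrt{w(y)w(y')}\,k_N(y,y')$, where $k_N$ is the reproducing kernel of $\mathcal P_N$. In every case $\tau=\pi^2T/\delta$ satisfies $\tau/\ln N\to\lambda\in(0,\infty)$. Below, $N$ is large and constants $C$ do not depend on it.

We first construct a function that controls the size of elements of $\mathcal P_N$. Let $\sigma_N(r)=N\pi T\sigma(\pi Tr)$, and define $\Lambda$ and $\theta_N$ by

$$
\int_0^\Lambda(\sigma_N-1)\,dr=2N,\qquad \theta_N=4\Lambda\exp\Big(-\int_0^\Lambda\sigma_N\frac{dr}r\Big).
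$$

With $\Lambda_0=W/\pi T$ we have $\Lambda/\Lambda_0\to1$ and $\int_{\Lambda_0}^\Lambda\sigma_N\,dr=\Lambda$. The integral in the exponent is therefore $\tau+1+o(1)$. Hence

$$
\Lambda\asymp N/\tau,\qquad \theta_N=(1+o(1))E_g/\pi T=N^{1-\lambda+o(1)} .
$$

For $\operatorname{Im}z\ge0$ write $\zeta=-iz$ and set

$$
\Psi_N(z)=\exp\Big[-\frac{V_N(z)}2+\int_0^\Lambda(\sigma_N-1)\operatorname{arsinh}\frac\zeta r\,dr\Big],\qquad \Phi_\theta(z)=\Big(\frac{2\zeta}{e\theta}\Big)^{\zeta}.
$$

We extend their moduli to the lower half-plane as even functions. For real $z=y$, the real part of $\operatorname{arsinh}(\zeta/r)$ is $\operatorname{arcosh}(|y|/r)$ if $r<|y|$, and zero otherwise. Since $\sigma_N>1$ beyond $\Lambda$,

$$
|\Psi_N(y)|\le e^{-\pi|y|/2}=|\Phi_\theta(y)|,\quad\text{with equality for }|y|\le\Lambda .\tag{6}
$$

Moreover,

$$
\ln\Psi_N(z)=\ln\Phi_{\theta_N}(z)+O(\tau|z|^3/\Lambda^2)\qquad(|z|\le\Lambda/2).\tag{7}
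$$

Indeed, $-V_N/2+\int_0^\Lambda\sigma_N\operatorname{arsinh}(\zeta/r)\,dr$ is imaginary on $(-\Lambda,\Lambda)$ and real on the imaginary axis. By reflection it is an odd analytic function in $|z|<\Lambda$, of size $O(N)$. It thus equals $\zeta\int_0^\Lambda\sigma_N\,dr/r+O(N|z|^3/\Lambda^3)$. The remaining integral is

$$
\int_0^\Lambda\operatorname{arsinh}\frac\zeta r\,dr=\Lambda\operatorname{arsinh}\frac\zeta\Lambda+\zeta\ln\frac{\Lambda+\sqrt{\Lambda^2+\zeta^2}}\zeta ,
$$

and expanding it gives (7).

Up to a constant, $\operatorname{arsinh}(\zeta/r)$ is the complex logarithmic potential of the arcsine law on $[-r,r]$. Therefore

$$
\Psi_N=\text{const}\cdot e^{-V_N/2}\exp\int_{-\Lambda}^\Lambda\ln(z-x)\,\mu(x)\,dx,\qquad \mu(x)=\frac1\pi\int_{|x|}^\Lambda\frac{\sigma_N(r)-1}{\sqrt{r^2-x^2}}\,dr .\tag{8}
$$

The signed density $\mu$ has mass $2N$. The $\sigma_N$ part of $\pi\mu$ is $\sqrt{\Lambda^2-x^2}$ times an even polynomial. It is comparable to $\tau\sqrt{1-x^2/\Lambda^2}$, and differs from its value at zero by $O(\tau x^2/\Lambda^2)$. The other part is $-\operatorname{arcosh}(\Lambda/|x|)$. Consequently $\mu\le C\tau$, and

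$$
\pi\mu(x)=\ln\frac{2|x|}{\theta_N}+O(1/\tau)\quad(|x|\le\Lambda/\tau),\qquad \mu(x)>0\quad(\Lambda/\tau\le|x|<\Lambda).\tag{9}
$$

Two estimates follow from this construction. The first restricts $\mathcal P_N$. With $H^2$ the Hardy space of the upper half-plane, every $F\in\mathcal P_N$ and $\varrho>0$ satisfy

$$
\|F/\Psi_N\|_{H^2}\le C\|F\|,\qquad |F(z)|\le C\varrho^{-1/2}\|F\|\sup_{|u-z|\le\varrho}|\Psi_N(u)| .\tag{10}
$$

By (8), $F/\Psi_N$ continues to a bounded single-valued function off $[-\Lambda,\Lambda]$ that is $O(1/z)$ at infinity. It is thus the Cauchy integral of its jump. By (6) the jump is at most $2|F|e^{\pi|y|/2}$ in modulus, which gives the first bound. The second follows from the mean-value inequality and the oddness of $F$.

The second estimate supplies elements of $\mathcal P_N$. Given $1\le R\le\Lambda/4$, there is $R'\in[R,R+1]$ such that every odd entire $F$ has an approximant $F_N\in\mathcal P_N$ with

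$$
\|F_N-F\mathbf 1_{[0,R']}\|\le N^Ce^{C\theta_N}\sup_{|z|=R'}|F|/|\Psi_N| .\tag{11}
$$

To prove it, use (9) to choose $x_0\in(\theta_N,2\theta_N)$ with $\int_0^{x_0}\mu=0$. The restriction of $\mu$ to $[-x_0,x_0]$ has zero mass. By (9) and scaling, its logarithmic potential is uniformly $O(\theta_N)$.

The rest of $\mu$ is positive. Replace it by unit masses at $\pm x_j$, where $\int_{x_0}^{x_j}\mu=j$ for $j=1,\dots,N$. The two distribution functions differ by at most one, while $x\mapsto\ln\max(|z-x|,N^{-2})$ has variation $O(\ln N)$ on $[-\Lambda,\Lambda]$. Removing the cutoff $N^{-2}$ changes the continuous potential by $o(1)$ and can only lower the discrete one. Thus

$$
Q=\text{const}\cdot e^{-V_N/2}\prod_{j=1}^N(z^2-x_j^2),
$$

with the constant of (8), satisfies $|Q|\le N^Ce^{C\theta_N}|\Psi_N|$ everywhere. At distance at least $N^{-2}$ from its zeros, also $|\Psi_N|\le N^Ce^{C\theta_N}|Q|$.

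Choose $R'$ at that distance from all $x_j$, and put

$$
F_N(z)=F(z)\mathbf 1_{|z|<R'}-\frac{Q(z)}{2\pi i}\oint_{|u|=R'}\frac{F(u)}{Q(u)}\frac{du}{u-z} .
$$

By residues, this is the sum of $Q(z)F(x)/[Q'(x)(z-x)]$ over the enclosed zeros $x$, so it belongs to $\mathcal P_N$. On the real line the contour integral has $L^2$ norm at most $C\sqrt{R'}\sup_{|u|=R'}|F/Q|$. Together with (6), this proves (11).

What space replaces $\mathcal P_N$ at the transition? Define

$$
a_z(s)=\int_0^\infty e^{-s\cosh\alpha}\cosh\frac\alpha2\,\cos\alpha z\,d\alpha,\qquad b_z(s)=\int_0^\infty e^{-s\cosh\alpha}\sinh\frac\alpha2\,\sin\alpha z\,d\alpha ,
$$

so that $a_z\pm ib_z=K_{1/2\pm iz}$. The Bessel recurrences read

$$
Da_z=zb_z,\qquad D^\dagger b_z=za_z,\qquad D=s\partial_s+\tfrac12+s .\tag{12}
$$

The map $\mathcal Lf(z)=\int_0^\infty f(s)b_z(s)\,ds$ is a Lebedev–Skalskaya transform [11]. The limit space will be

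$$
\mathcal P=\mathcal L\big(L^2(\theta,\infty)\big).
$$

With the norm for $c=0$, this is a form of the space studied by de Branges, Rovnyak and Burnol [12]. We include proofs of the three properties that we need.

First, let $G_\pm$ be the Hankel operators with kernels $G_\pm(s+s')$, where $G_\pm(x)=[K_1(x)\pm K_0(x)]/\pi$. Then

$$
\int_0^\infty|\mathcal Lf|^2dy=\frac{\pi^2}4\langle f,G_-f\rangle,\qquad \int_0^\infty|\mathcal Lf|^2\cosh\pi y\,dy=\frac{\pi^2}4\|f\|_2^2 .\tag{13}
$$

Indeed, $\mathcal Lf$ is the sine transform of $\phi(\alpha)=\sinh(\alpha/2)\hat f(\cosh\alpha)$, where $\hat f$ is the Laplace transform. The two identities are Parseval's formula on $\operatorname{Im}\alpha=0$ and $\operatorname{Im}\alpha=\pi/2$. On the latter line, $\cosh\alpha=i\sinh(\operatorname{Re}\alpha)$ and $|\sinh(\alpha/2)|^2=\frac12\cosh(\operatorname{Re}\alpha)$.

The shift of contour is valid on the dense span of the functions $s^ke^{-s}$. For these, $\phi$ is proportional to the derivative of $\operatorname{sech}^{2k+1}(\alpha/2)$. Their images therefore span all odd polynomials divided by $\cosh\pi y$, which are dense. Hence $\mathcal L$ extends to an isomorphism of $L^2(0,\infty)$ onto $L^2(\mathbb R_+,\cosh\pi y\,dy)$.

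The identities (13) also hold with $a_z,G_+$ in place of $b_z,G_-$. In particular, the compact operators $G_\pm$ on $L^2(s,\infty)$, $s>0$, are positive and have norm less than one.

Second, for $\operatorname{Im}z\ge0$,

$$
|a_z(s)|+|b_z(s)|\le C(1+|z|)\,s^{-1}|\Phi_s(z)| .\tag{14}
$$

Write $\zeta+1=\beta+iu$ and $\gamma=\arg(\zeta+1)$. Shift the integral $K_\nu(s)=\frac12\int_{\mathbb R}e^{-s\cosh\alpha+\nu\alpha}d\alpha$ by $i\gamma$. Using $K_\beta(x)\le\frac12\Gamma(\beta)(2/x)^\beta$, we get

$$
|K_{\zeta\pm1/2}(s)|\le e^{-\gamma u}K_\beta(s\cos\gamma)\le C|\Phi_s(z+i)| .
$$

Now (14) follows from $\partial_\zeta\ln\Phi_s=\ln(2\zeta/s)$. The modulus $|\Phi_s|$ is nonincreasing in $s$. For smooth $f$ with compact support in $[\theta,\infty)$, integration by parts with (12) therefore yields

$$
|\mathcal Lf(z)|\le C\theta^{-1/2}(1+|z|)\,|z|^{-2k}\,\|(DD^\dagger)^kf\|_2\,|\Phi_\theta(z)| ,\tag{15}
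$$

with $C$ independent of $k$ and $\theta$.

Third, an odd entire $F$ with $F/\Phi_\theta\in H^2$ belongs to $\mathcal P$. By surjectivity, $F=\mathcal Lf$ for some $f\in L^2(0,\infty)$, and

$$
\phi(\alpha)=\frac1{\pi i}\int_{\mathbb R}F(y)e^{i\alpha y}dy .
$$

Move the contour to height $v=\theta e^\alpha/2$. Since $\partial_y\ln|\Phi_\theta(y+iv)|=-\arctan(y/v)$, the Cauchy–Schwarz inequality gives, for large $\alpha$,

$$
|\phi(\alpha)|\le C\sqrt v\,e^{-\alpha v}\Phi_\theta(iv)=C\sqrt v\,e^{-v} .
$$

Thus $\hat f(p)=O(e^{-\theta p})$. The standard formula $\limsup_{p\to\infty}p^{-1}\ln|\hat f(p)|=-\inf\operatorname{supp}f$ shows that $f$ vanishes on $(0,\theta)$.

We can now take the critical limit $\theta_N\to\theta$. By (7) and (10), a bounded sequence $F_N\in\mathcal P_N$ is a normal family, and its limits satisfy $F/\Phi_\theta\in H^2$. So all weak limit points lie in $\mathcal P$. Conversely, take $f\in C_c^\infty(\theta,\infty)$ and $R=\sqrt N$. Equations (7), (11) and (15), with $k$ large, show that $\mathcal Lf$ is a norm limit of elements of $\mathcal P_N$. Such functions are dense in $\mathcal P$.

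These two facts imply strong convergence of the orthogonal projections. The entire kernels $k_N$ are locally bounded by (10), so they converge locally uniformly. By (13) the limit is

$$
k(y,y')=\frac4{\pi^2}\big\langle b_y,(1+cG_-)^{-1}b_{y'}\big\rangle_{L^2(\theta,\infty)} .\tag{16}
$$

It remains to recognize (4) in (16). We use the Zakharov–Shabat dressing method. The connection between such Fredholm determinants and Painlevé III is known [9,13]; we derive the form needed here.

Let $g$ be smooth on $(0,\infty)$, decaying exponentially with its derivatives. Regard it as a Hankel operator on $L^2(s,\infty)$, with $1+g$ invertible. Let $\mathcal R_s$ be the symmetric kernel of $g(1+g)^{-1}$, and set

$$
M(s,r)=-\mathcal R_s(s,r),\qquad m(s)=M(s,s)=\partial_s\ln\det(1+g),
$$

$$
(\mathcal Mu)(s)=u(s)+\int_s^\infty M(s,r)u(r)\,dr .
$$

Then $M$ is the unique solution of

$$
M(s,r)+g(s+r)+\int_s^\infty M(s,x)g(x+r)\,dx=0 .\tag{17}
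$$

Differentiating the resolvent equation gives $\partial_s\mathcal R_s(r,r')=\mathcal R_s(r,s)\mathcal R_s(s,r')$. It follows that

$$
(\partial_r-\partial_s)M\big|_{r=s}=m^2,\qquad \partial_s\langle u,(1+g)^{-1}v\rangle_{L^2(s,\infty)}=-(\mathcal Mu)(s)\,(\mathcal Mv)(s)\tag{18}
$$

for real, rapidly decaying $u,v$.

Suppose that $X=p\partial+q$ has real affine coefficients and that $X_sg_1(s+r)=X_r^\dagger g_2(s+r)$. Put $\tilde X=X+p(m_1-m_2)$. Apply $\tilde X_s$ to (17) for $g_1$. Apply $X_r^\dagger$ to (17) for $g_2$, and integrate by parts. Both $Y=\tilde X_sM_1$ and $Y=X_r^\dagger M_2$ then solve

$$
(1+g_1)Y=[p(s)m_2(s)-X_s]\,g_1(s+r),
$$

so they coincide. Integrating this equality against $u$, and also evaluating it at $r=s$ with (18), gives

$$
\tilde X\mathcal M_1=\mathcal M_2X,\qquad p(m_1+m_2)'+p(m_1-m_2)^2+2q(m_1-m_2)+2p'm_2=0 .\tag{19}
$$

The Bessel recurrences give $G_+'+G_+=G_-'-G_-=-K_1(x)/\pi x$. The hypothesis on $(X;g_1,g_2)$ therefore holds for

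$$
(D;cG_+,cG_-),\quad(D^\dagger;cG_-,cG_+),\quad(\partial;cG_\pm,-cG_\pm),\quad(\partial+1;cG_+,-cG_-),
$$

and also with $c$ replaced by $-c$. Let $m_\pm,\mathcal M_\pm$ belong to $cG_\pm$, and let $n_\pm$ be the function $m$ for $-cG_\pm$. By positivity, $m_\pm$ are analytic for all $s>0$. The $n_\pm$ exist for large $s$, and for all $s>0$ if $c\le1$.

Define $\eta=1+m_+-m_-$. The first identity of (19), with $X=D$ and $X=D^\dagger$, turns (12) into (3) for

$$
A=\sqrt{2s/\pi}\;\mathcal M_+a_y,\qquad B=\sqrt{2s/\pi}\;\mathcal M_-b_y .
$$

Integrating the second identity of (18) then turns (16) into (4).

To identify $\eta$, use the second identity of (19) with $X=\partial$ and $X=\partial+1$:

$$
\begin{aligned}
-(m_\pm+n_\pm)'&=(m_\pm-n_\pm)^2,\\
-(m_++n_-)'&=(1+m_+-n_-)^2-1,\\
-(n_++m_-)'&=(1+n_+-m_-)^2-1 .
\end{aligned}
$$

Eliminating $n_\pm'$ gives

$$
2\eta\,(n_\pm-m_\pm)=\eta'\pm(1-\eta^2),\qquad\text{hence}\qquad\eta\,(1+n_+-n_-)=1 .\tag{20}
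$$

With $X=D$ the same identity now gives

$$
[s(m_++m_-)]'=s(1-\eta^2),\qquad[s(n_++n_-)]'=s(1-\eta^{-2}) .
$$

Subtracting and using (20), we find $(s\eta'/\eta)'=s(\eta^2-\eta^{-2})$. This is the equation in (2) for large $s$, and by analyticity for all $s>0$. The boundary condition follows from $m_\pm=-cG_\pm(2s)+O(e^{-4s})$. Part (a) is proved.

The parity comes out of the same identities. The ground state is a spin singlet and each level carries two quasiparticle states. For $c=1$, the thermal parity at given $\mathcal H$ is therefore

$$
\prod_k\tanh^2(E_k/2T)=\prod_k[1-2/w(y_k)] .
$$

By (7) and (10), $k_N(y,y)\le C(1+y)^2e^{-\pi y}$ for $y\le\sqrt N$. Levels beyond $\sqrt N$ contribute at most $2Ne^{-\pi\sqrt N}$ to $\sum_k1/w(y_k)$. The product may thus be truncated to a bounded interval with uniformly small mean error, and (a) applies. By (13) its limiting mean is

$$
\det[1-2(1+G_-)^{-1}G_-]=\frac{\det(1-G_-)}{\det(1+G_-)}=\exp\Big[-\int_\theta^\infty(n_--m_-)\,ds\Big] ,
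$$

with determinants on $L^2(\theta,\infty)$. For $c=1$, Eq. (20) holds on the whole half-line, so $\eta>0$. Substituting it gives (5).

We turn to the two sides of the transition. For $\lambda>1$, put $\ell=\ln(1/\theta_N)=(\lambda-1+o(1))\ln N$ and rescale by $z=\pi x/\ell$. Locally uniformly, $w\to1+c$ and, by (7), $\Psi_N\to e^{-i\pi x}$. By (10), weak limits of bounded sequences from $\sqrt w\,\mathcal P_N$ in $L^2(\mathbb R_+,dx)$ are odd entire functions $\chi$ with $e^{i\pi x}\chi\in H^2$. Their Fourier transforms are thus supported in $[-\pi,\pi]$.

Conversely, let $\chi$ be odd with Fourier transform in $C_c^\infty(-\pi,\pi)$, and take $F(z)=\chi(\ell z/\pi)\,a_z(1)$. Since $|\Phi_{\theta_N}|=|\Phi_1|e^{\ell\operatorname{Im}z}$ in the upper half-plane, (14) gives

$$
|F|\le C_k(1+|z|)(1+\ell|z|)^{-k}\,|\Phi_{\theta_N}|\qquad\text{for every }k .
$$

Hence $\sqrt w\,F$ tends in $L^2(dx)$ to a fixed nonzero multiple of $\chi$, and (11) with $R=\sqrt N$ approximates it to any power of $N$. The projections and kernels converge as before. One unit of $x$ is the energy $\pi^2T/\ell\sim\delta/(1-1/\lambda)$, which proves (c).

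For $\lambda<1$, write $\theta=\theta_N=N^{1-\lambda+o(1)}$ and take $R=\theta\ln N$. For $|z|\le R+1$, both $\ln N$ and the error in (7) are $o(\theta)$. By (10), every $F\in\mathcal P_N$ of unit norm satisfies $|F|\le e^{o(\theta)}|\Phi_\theta|$ on $|z|\le R$. Consider

$$
U(z)=\operatorname{Re}\Big[\zeta\operatorname{arsinh}\frac\zeta\theta-\sqrt{\zeta^2+\theta^2}\Big].
$$

This function is harmonic off the real slits $|y|\ge\theta$ and equals $\ln|\Phi_\theta|$ on them. On $|z|=R$ it equals $\ln|\Phi_\theta|+O(\theta^2/R)$. The maximum principle in the slit disk gives $\ln|F|\le U+o(\theta)$. Taking the supremum over $F$, we bound the mean density for $0\le y\le\theta$:

$$
w(y)\,k_N(y,y)\le\exp\Big[-2\int_y^\theta\arccos\frac x\theta\,dx+o(\theta)\Big] .
$$

For every fixed $\kappa>0$, the expected number of levels below $(1-\kappa)\theta$ therefore tends to zero.

To find a level just above $\theta$, fix a small $\kappa$ and put $k=\lceil\theta\rceil$. We use a standard cutoff [14]. Let $\chi$ be a fixed smooth probability density supported in $[0,\kappa/2]$, convolved with $2k$ uniform probability densities on $[0,\kappa/(4k)]$. It is supported in $[0,\kappa]$ and has $\|\chi\|_2\ge1$. Its first two derivatives are bounded independently of $k$, and $|\chi^{(j)}|\le C_\kappa(8k/\kappa)^j$ for $j\le2k$.

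Set $f(s)=s^{-1/2}\chi(u)$ with $u=\ln(s/\theta)$. On $\chi$, the operators $D$ and $D^\dagger$ act as $\pm\partial_u+\theta e^u$. Expanding the products and moving the exponentials to the left gives, for large $N$,

$$
\|(DD^\dagger)^kf\|_2\le(C_\kappa\theta)^{2k},\qquad\|(DD^\dagger-\theta^2)f\|_2\le3\kappa\theta^2\|f\|_2 .
$$

Let $F=\mathcal Lf$. By the first inequality and (15), the right side of (11) is at most $e^{C\theta}(C_\kappa/\ln N)^{2\theta}$, which tends to zero. By the second inequality and (13), $\|(y^2-\theta^2)F\|\le C\kappa\theta^2\|F\|$, with $C$ independent of $\kappa$.

Thus $F_N\in\mathcal P_N$ has all but a fraction $C\kappa+o(1)$ of its squared norm in $J=[0,(1+\sqrt\kappa)\theta]$. The largest eigenvalue of the correlation kernel restricted to $J$ is then at least $1-C\kappa-o(1)$. The probability that $J$ contains no level is the product of one minus these eigenvalues, so it is at most $C\kappa+o(1)$. Letting $\kappa\to0$ completes the proof of (d). ∎

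In conclusion, equilibration with the quasiparticles turns the class-C depletion into a gap. Within the class of potentials considered, the transition depends on the frozen ensemble only through $W$ and $\delta$. The Painlevé function is due to the singly occupied levels, whose weight is $c$: for $c=0$ one has $\eta=1$ and $A+iB=\sqrt{2s/\pi}\,K_{1/2+iy}(s)$. We have not determined the fluctuations of the gap edge below $T_c$, nor treated dots in which only part of the Hamiltonian equilibrates.

---

[1] E. Brézin and S. Hikami, Phys. Rev. E **57**, 4140 (1998).

[2] P. Bleher and A. Its, Commun. Pure Appl. Math. **56**, 433 (2003).

[3] A. Altland and M. R. Zirnbauer, Phys. Rev. Lett. **76**, 3420 (1996), cond-mat/9508026; Phys. Rev. B **55**, 1142 (1997).

[4] B. Mühlschlegel, D. J. Scalapino, and R. Denton, Phys. Rev. B **6**, 1767 (1972).

[5] D. Anninos and G. A. Silva, *Solvable quantum Grassmann matrices*, J. Stat. Mech. (2017); M. Tierz, *Polynomial solution of quantum Grassmann matrices*, J. Stat. Mech. (2017).

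[6] C. L. Baldwin and B. Swingle, arXiv:1911.11865; M. Winer, arXiv:2407.07692, Sec. A3.2.

[7] T. Kriecherbauer and K. T.-R. McLaughlin, Int. Math. Res. Not. **1999**, 299; T. Claeys, I. Krasovsky, and O. Minakov, arXiv:2209.07253, Proposition 1.3.

[8] V. S. Buyarov and E. A. Rakhmanov, Sb. Math. **190**, 791 (1999). In our proofs these formulas serve as definitions. For the discretization of potentials used in (11), see E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields* (Springer, 1997).

[9] T. T. Wu, B. M. McCoy, C. A. Tracy, and E. Barouch, Phys. Rev. B **13**, 316 (1976); B. M. McCoy, C. A. Tracy, and T. T. Wu, J. Math. Phys. **18**, 1058 (1977).

[10] D. S. Lubinsky, J. Funct. Anal. **256**, 3688 (2009).

[11] S. B. Yakubovich, *Index Transforms* (World Scientific, 1996).

[12] L. de Branges, J. Math. Anal. Appl. **9**, 433 (1964); V. Rovnyak, Duke Math. J. **33**, 363 (1966); J.-F. Burnol, arXiv:math/0602425.

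[13] V. E. Zakharov and A. B. Shabat, Funct. Anal. Appl. **8**, 226 (1974); D. Bernard and A. LeClair, Nucl. Phys. B **426**, 534 (1994); C. A. Tracy and H. Widom, Commun. Math. Phys. **179**, 1 (1996). For bilinear relations akin to (20), see M. Bershtein and A. Shchechkin, Lett. Math. Phys. **109**, 2359 (2019).

[14] L. Hörmander, *The Analysis of Linear Partial Differential Operators I* (Springer, 1983), Secs. 1.3–1.4.
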